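# Consensus in Stochastic Mirror Descent on a Network: Lower Bounds and Nonlinear Spectral Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the networked stochastic Mirror Descent (MD) of Raginsky and Bouvrie, noisy agents minimize a common convex function while a graph Laplacian pulls their dual states together. We study how far apart they can remain in steady state. The worst case is taken over the dimension, the potential and the objective, with no bound on Lipschitz constants, and disagreement is normalized by the noise level and the modulus of convexity. For potentials that are strongly convex in the Euclidean norm, the worst-case primal disagreement is exactly the inverse Fiedler value on every connected, non-complete, vertex-transitive graph. For $\ell_2$-sums of copies of any other norm, on vertex-transitive graphs of degree $d$, it is the inverse nonlinear spectral gap up to a factor $d+1$. Over all norms, it has order $\log^2N$ on every bounded-degree expander with $N$ vertices. The dual fluctuations can be arbitrarily large even when the graph, the norm, the noise and a suitable dimension are fixed.**

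## I. Introduction

A network of noisy processors can act as one reliable processor only if its members stay close to each other. For linear agreement dynamics, this is well understood. If $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ are the eigenvalues of the graph Laplacian $\mathscr L$, the steady-state disagreement is proportional to the *coherence* $N^{-1}\sum_{k\ge2}\lambda_k^{-1}$ [3]. This can be far smaller than the inverse of the Fiedler value $\underline\lambda=\lambda_2$. On the three-dimensional torus, the coherence stays bounded while $1/\underline\lambda$ grows like $N^{2/3}$.

Raginsky and Bouvrie [1] combined such a coupling with the Mirror Descent method of Nemirovski and Yudin [2]. For a convex objective $f$ and an $\alpha$-strongly convex potential $\psi$, their agents obey

$$
\mathrm dZ^i_t=-\big[\nabla f(X^i_t)+(\mathscr L\boldsymbol Z_t)^i\big]\mathrm dt+\sigma\,\mathrm dB^i_t,\qquad X^i_t=\nabla\psi^*(Z^i_t).\tag{1}
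$$

They estimated the fluctuations $\widetilde Z^i=Z^i-N^{-1}\sum_jZ^j$ when $f-\psi$ is affine, so that (1) is an Ornstein–Uhlenbeck (OU) process, and asked for sharper fluctuation bounds. Borovykh, Kantas, Parpas and Pavliotis [4] obtained bounds in terms of $\underline\lambda$ when $\nabla f\circ\nabla\psi^*$ is the gradient of a convex function. For Euclidean stochastic gradient descent on smooth objectives, the spectral gap in the noise term has since been replaced by averages over the whole spectrum [6], [7]. One might therefore expect a coherence bound for (1).

We show that no such bound holds uniformly over MD problems, and we identify the right quantity on vertex-transitive graphs of bounded degree. Let $\Gamma$ be the best constant in the steady-state inequality

$$
\frac1{N^2}\sum_{i,j}\mathbb E\|X^i-X^j\|^2\le\Gamma\cdot\frac{\sigma^2\|\Delta\psi^*\|_\infty}{\alpha},
$$

over all dimensions, potentials and convex objectives. A short Lyapunov argument bounds $\Gamma$ by the Poincaré constant of the graph for the given norm. The reciprocal of that constant is known in metric geometry as a *nonlinear spectral gap* [8], [9].

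Our main result is a converse. For the Euclidean norm, $\Gamma=1/\underline\lambda$ on every connected, non-complete, vertex-transitive graph. For $\ell_2$-sums of copies of any norm, the bound is sharp within a factor $d+1$ on vertex-transitive graphs of degree $d$. When all norms are allowed, $\Gamma$ has order $\log^2N$ on bounded-degree expanders, so even the Fiedler value does not control consensus. We also show that the dual estimate of [1] has no analogue in the same parameters when $f-\psi$ is only smooth and convex.

The examples use potentials designed for the graph, large dimension, and objectives with large gradients. They rest on three steps:

1. Noisy MD on a convex function can imitate any smooth, compactly supported force, at an explicit cost in $\|\Delta\psi^*\|_\infty$.
2. A force common to all agents can make them follow different prescribed trajectories.
3. These trajectories can be scheduled so that, in the Euclidean case, almost none of the cost is wasted.

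The first step borrows entropic forces [10] and state-dependent temperature [11] from physics, and is proved by the perturbed test function method [12]. The second uses random identifiers, as in anonymous distributed computing [13].

### A. Notation

The graph $G$ is connected, with $N\ge2$ vertices, unit edge weights and maximum degree $d$. Adjacency is written $i\sim j$, and $(\mathscr L\boldsymbol z)^i=\sum_{j\sim i}(z^i-z^j)$. Bold letters denote configurations $\boldsymbol z=(z^1,\dots,z^N)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $e_k$ for standard basis vectors. A *cutoff* is a smooth, compactly supported function with values in $[0,1]$. Finally,

$$
\operatorname{dis}(\boldsymbol x)\triangleq\frac1{N^2}\sum_{i,j}\|x^i-x^j\|^2 .
$$

## II. Disagreement in distributed MD: preliminaries

**Definition 1 (Instance).** *An* instance *consists of a norm on $\mathbb R^n$, a number $\sigma>0$, a compact convex set $\mathsf X$ with nonempty interior, and continuous convex functions $\psi,f$ on $\mathsf X$ that are $C^1$ in its interior. We require that $\psi$ be steep and $\alpha$-strongly convex, that $\psi^*$ be $C^2$, and that $\nabla f\circ\nabla\psi^*$ be Lipschitz.*

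All our examples have *composite* objectives $f=\mu\psi+f_0$, where $\mu>0$ and $f_0$ is smooth and convex on a neighborhood of $\mathsf X$. For these, $\nabla f(X^i)=\mu Z^i+\nabla f_0(X^i)$.

Fix a normed space $E=(\mathbb R^k,\|\cdot\|_E)$. An *$E$-norm* is a norm of the form

$$
\|x\|^2=\|x_1\|_E^2+\dots+\|x_J\|_E^2+|x_0|^2,
$$

where $x_0,\dots,x_J$ partition the coordinates. For $E=\mathbb R$, this is the Euclidean norm.

**Definition 2 (Consensus and Poincaré constants).** *Let $\Gamma(G,E)$ be the supremum of*

$$
\frac{\alpha}{\sigma^2\|\Delta\psi^*\|_\infty}\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\operatorname{dis}(\boldsymbol X_t)\,\mathrm dt\tag{2}
$$

*over all instances with an $E$-norm and all deterministic initial conditions. Let $\gamma(G,E)$ be the least $\gamma$ such that every configuration in $E$ satisfies*

$$
\operatorname{dis}(\boldsymbol x)\le\frac\gamma N\sum_i\sum_{j\sim i}\|x^i-x^j\|^2.\tag{3}
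$$

We have $\gamma(G,E)\ge\gamma(G,\mathbb R)=1/\underline\lambda$. Summing over blocks shows that (3) holds for every $E$-norm with the same constant.

*Remark 1.* Replacing $(\sigma,\psi^*,f)$ by $(c\sigma,\,c^2\psi^*(\cdot/c),\,c^2f(\cdot/c))$ multiplies $Z$ and $X$ by $c$. Replacing $(\psi^*,f)$ by $(c\psi^*,\,cf(\cdot/c))$ leaves $Z$ unchanged and multiplies $X$, $1/\alpha$ and $\Delta\psi^*$ by $c$. Both operations preserve (2) and the composite form. ◇

We use three standard facts.

**(F1)** A closed convex $\psi$ is $\alpha$-strongly convex if and only if $\nabla\psi^*$ is $\alpha^{-1}$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ [15, Sec. 3.5]. Call a smooth function $\phi$ *regular* if its Hessian is bounded and positive definite, and $\phi$ differs by a bounded function from the support function of a polytope $W$. Then $\phi^*$ has domain $W$, is continuous there, and is steep [14, Thms. 10.2, 26.5]. It is therefore a valid potential.

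**(F2)** Consider an SDE with constant nondegenerate diffusion and a Lipschitz drift $b$ satisfying $\langle b(z),z\rangle\le C-c|z|^2$, with $c>0$. It has a unique invariant law, which has all moments and attracts every initial condition in total variation [16, Ch. 4]. If $c$, $C$ and a bound on the diffusion are uniform over a family of SDEs, their invariant laws are tight.

**(F3)** Let $\mathcal G$ be the generator of an SDE with Lipschitz drift and constant, possibly degenerate, diffusion. A probability law under which $\mathbb E\,\mathcal G\chi=0$ for all $\chi\in C_c^\infty$ is invariant [17, Thm. 4.9.17]. In particular, weak limits of invariant laws are invariant when the coefficients converge locally uniformly.

### A. Upper bounds

The first bound uses the usual Lyapunov function for MD [1], [5], [18].

**Proposition 1.** *For every $G$ and $E$, $\Gamma(G,E)\le\gamma(G,E)$.*

*Proof.* Let $x^*$ minimize $f$, and put $V(z)=\psi^*(z)+\psi(x^*)-\langle x^*,z\rangle\ge0$. By Itô's formula, $\sum_iV(Z^i_t)$ has drift

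$$
-\sum_i\langle X^i-x^*,\nabla f(X^i)\rangle-\frac12\sum_i\sum_{j\sim i}\langle X^i-X^j,Z^i-Z^j\rangle+\frac{\sigma^2}2\sum_i\Delta\psi^*(Z^i).
$$

The first sum is nonnegative, and $\langle X^i-X^j,Z^i-Z^j\rangle\ge\alpha\|X^i-X^j\|^2$. By (3), the drift is at most

$$
\frac N2\Big[\sigma^2\|\Delta\psi^*\|_\infty-\frac{\alpha}{\gamma}\operatorname{dis}(\boldsymbol X)\Big].
$$

Integrate, take expectations, and divide by $T$. □

In the OU case treated in [1], much more is true.

**Proposition 2.** *If $f-\psi$ is affine, then for every norm the quantity (2) is at most $N^{-1}\sum_{k\ge2}(1+\lambda_k)^{-1}<1$.*

*Proof.* The stationary law is Gaussian, with equal means and covariance $\frac{\sigma^2}2Q\otimes I_n$, where $Q=(I+\mathscr L)^{-1}$. Gaussian integration by parts gives

$$
\mathbb E\langle X^i,Z^i-Z^j\rangle=\tfrac{\sigma^2}2(Q_{ii}-Q_{ij})\,\mathbb E\Delta\psi^*(Z^i),
$$

and $Q_{ii}\ge Q_{ij}$ by the maximum principle. Sum over $i,j$ and use $\alpha\operatorname{dis}(\boldsymbol X)\le2N^{-2}\sum_{i,j}\langle X^i,Z^i-Z^j\rangle$. □

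## III. Prescribing the drift

For $\mu>0$ and an arbitrary *force* $F\in C_c^\infty(\mathbb R^m;\mathbb R^m)$, consider the network

$$
\mathrm du^i=\big[F(u^i)-\mu u^i-(\mathscr L\boldsymbol u)^i\big]\mathrm dt+\sigma\,\mathrm dB^i.\tag{4}
$$

Write $\mathbb P_F$ and $\mathbb E_F$ for its invariant law and expectation. Given a regular $\phi$ with polytope $W$, define the *cost* of $F$ as

$$
P=\sup_{u}\max_{w\in W}\langle F(u),\nabla\phi(u)-w\rangle .
$$

**Lemma 1.** *Fix $F,\phi,\mu,\sigma$ and $\varepsilon>0$. There are an integer $K$ and a sequence of instances with dual variable $(u,z)\in\mathbb R^m\times\mathbb R^K$, noise level $\sigma$, regular $\psi^*$ and objective $\mu\psi+f_0$, such that:*

*(i) $\nabla^2\psi^*(u,z)\preceq(1+\varepsilon)\big(\nabla^2\phi(u)\oplus I_K\big)$;*

*(ii) $\sigma^2\|\Delta\psi^*\|_\infty\le\sigma^2\|\Delta\phi\|_\infty+2P+\varepsilon$;*

*(iii) $\nabla_u\psi^*-\nabla\phi\to0$ uniformly, and the stationary laws of $\boldsymbol u$ converge weakly to $\mathbb P_F$.*

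*If only (iii) is required, one may take $K=2m$.*

*Remark 2.* Each new coordinate is confined to a thin wedge, and its noise pushes the agent toward the wide end. The Hessian of $\psi^*$ sets the strength of the push. Because the wedges are thin, this strength can depend freely on $u$ without destroying convexity. ◇

*Proof. Step 1: decomposing the force.* Convolve the multilinear hat functions of a fine grid $\{b_k\}\subset\mathbb R^m$ with a narrow even mollifier. This gives smooth $\omega_k\ge0$, supported near $b_k$, with $\sum_k\omega_k=1$ and $\sum_k\omega_k(b)b_k=b$. Let $\beta_k$ be $\omega_k\circ F$ times a fixed cutoff equal to $1$ on the support of $F$. Only finitely many $\beta_k$ are nonzero, and

$$
F=\sum_{k=1}^K\beta_kb_k,\qquad0\le\beta_k\in C_c^\infty.\tag{5}
$$

For $\varepsilon'>0$ and an even integer $q\ge2$, put

$$
v_k(w)=\varepsilon'+\max_{w'\in W}\langle b_k,w-w'\rangle,\qquad\theta_k(u)=\frac{2q}{(q-1)\sigma^2}\,\beta_k(u)\,v_k(\nabla\phi(u)).
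$$

The function $v_k$ is affine, has gradient $b_k$, and is positive on $W$. For a fine grid, small $\varepsilon'$ and large $q$, we have $\sigma^2\sum_k\theta_k\le2P+\varepsilon/2$. Splitting the terms of (5) into equal copies, we may also assume $\theta_k\le1/2$.

These two bounds are used only for (i) and (ii). Without them, we can obtain (5) with the $2m$ vectors $\pm e_1,\dots,\pm e_m$.

*Step 2: the potential.* Fix $\kappa\in(0,1/2)$. Choose an even $\varrho\in C_c^\infty(-1,1)$ with

$$
\varrho''(0)=1,\qquad\varrho''\le1,\qquad\theta_k(u)\varrho''\ge-\tfrac\kappa2\operatorname{sech}^2\quad\text{for all }k,u.
$$

For example, let $\varrho''$ be a narrow even bump minus a wide, shallow even function of the same integral. For $\eta>0$, define

$$
\psi^*(u,z)=\phi(u)+\eta^2\sum_k\big[\kappa\log\cosh(z_k/\eta)+\theta_k(u)\varrho(z_k/\eta)\big].
$$

The entries $H_k=\partial^2_{z_k}\psi^*$ satisfy

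$$
\tfrac\kappa2\operatorname{sech}^2(z_k/\eta)\le H_k\le\kappa+\theta_k(u),
$$

with equality on the right at $z_k=0$.

Put $H=\nabla^2\phi\oplus\operatorname{diag}(H_k)$. The difference $\nabla^2\psi^*-H$ is a sum of $K$ terms of size $O(\eta)$. The $k$th term involves only $(u,z_k)$, and vanishes unless $u\in\operatorname{supp}\theta_k$ and $|z_k|\le\eta$. On that set, $\nabla^2\phi$ and $H_k$ have positive lower bounds independent of $\eta$. Hence

$$
(1-O(\eta))H\preceq\nabla^2\psi^*\preceq(1+O(\eta))H.
$$

For small $\kappa$ and then small $\eta$, it follows that $\psi^*$ satisfies (i) and (ii) and is regular, with polytope $\mathsf X=W\times[-\kappa\eta,\kappa\eta]^K$.

*Step 3: the objective.* Write $(w,x)=\nabla\psi^*(u,z)$, so that $w=\nabla\phi(u)+O(\eta^2)$. For $\delta>0$, let

$$
f_0(w,x)=\frac1{q\delta}\sum_k\frac{x_k^q}{v_k(w)^{q-1}}.
$$

Each term is the perspective of a convex function, composed with an affine map. So $f_0$ is smooth and convex near $\mathsf X$.

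Since $\psi^*$ is even in $z_k$, we have $x_k=t_kz_k$ with $t_k=\int_0^1H_k(u,sz_k)\,\mathrm ds>0$. Put $g_k=\partial_{x_k}f_0$. Then $z_kg_k\ge0$, and

$$
-\nabla_wf_0=\sum_kz_kg_k\,a_k(u,z),\qquad a_k=\frac{q-1}q\,\frac{t_k}{v_k(w)}\,b_k.\tag{6}
$$

The functions $a_k$ are smooth, bounded, Lipschitz and independent of $\delta$.

*Step 4: the limit $\delta\to0$.* Let $\mathcal G$ be the generator of (1). Expectations are stationary, and constants do not depend on $\delta$. Put

$$
R=\sum_{i,k}(z^i_k)^2,\qquad\Theta=\sum_{i,k}z^i_kg^i_k.
$$

Then

$$
\mathcal GR\le-2\Theta-2\mu R+NK\sigma^2,\qquad\mathcal GR^2\le-4R\Theta-4\mu R^2+CR.
$$

Both left sides have mean zero. Thus $\mathbb E\Theta$ and $\mathbb ER^2$ are bounded, and $\mathbb E[R\Theta]\le C\,\mathbb ER$.

For each $r>0$, there is $c_r>0$ such that $\Theta\ge c_r/\delta$ whenever $R\ge r$. So $R\to0$ in probability. The preceding bounds and the Cauchy–Schwarz inequality now give

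$$
\mathbb E\big[R+R\Theta+\sqrt R\,\Theta\big]\to0.\tag{7}
$$

Variation of constants and (6) give $\mathbb E|\boldsymbol u|\le C(1+\mathbb E\Theta)$, so the laws of $\boldsymbol u$ are tight.

Let $\mathcal G'$ be the generator of (4) with the bounded Lipschitz force $F'(u)=\frac{\sigma^2}2\sum_ka_k(u,0)$. For $\chi\in C_c^\infty((\mathbb R^m)^N)$, set

$$
c_{ik}(\boldsymbol u)=\langle\nabla_{u^i}\chi,a_k(u^i,0)\rangle,\qquad\widehat\chi=\chi+\frac12\sum_{i,k}c_{ik}(\boldsymbol u)(z^i_k)^2 .
$$

By (6), the contribution of $f_0$ to $\mathcal G\chi$ is $\sum c_{ik}z^i_kg^i_k+O(\sqrt R\,\Theta)$. On the other hand,

$$
\mathcal G(\widehat\chi-\chi)=\sum_{i,k}c_{ik}\Big(\frac{\sigma^2}2-z^i_kg^i_k\Big)+O(R+R\Theta).
$$

The terms $c_{ik}z^i_kg^i_k$ cancel, leaving

$$
\mathcal G\widehat\chi=\mathcal G'\chi+O\big(R+R\Theta+\sqrt R\,\Theta\big).
$$

Since $\mathbb E\,\mathcal G\widehat\chi=0$, (7) implies $\mathbb E\,\mathcal G'\chi\to0$. By (F2) and (F3), the laws of $\boldsymbol u$ converge to $\mathbb P_{F'}$.

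Finally, $t_k=\kappa+\theta_k$ at $z=0$. Hence $F'\to F$ uniformly as $\eta\to0$ and then $\kappa\to0$, and so $\mathbb P_{F'}\to\mathbb P_F$. A diagonal sequence gives (iii). □

## IV. Prescribing the trajectories

The force in (4) is the same for all agents and does not depend on time. We next remove both restrictions. A *plan* is a smooth, bounded map $\boldsymbol Y:[0,\infty)\to(\mathbb R^m)^N$ with bounded derivative.

**Lemma 2.** *Given $G$, $\mu>0$ and $\varepsilon\in(0,1/3)$, there is an integer $m'$ with the following property. Let $\boldsymbol Y$ be a plan with $\boldsymbol Y(0)=0$, and put*

$$
b^a=\dot Y^a+\mu Y^a+(\mathscr L\boldsymbol Y)^a.
$$

*Let $\Psi\ge0$ be a continuous function on $(\mathbb R^m)^N$, invariant under permutations of the agents. For $\rho\in(0,1/4)$, let $\Psi_\rho(\boldsymbol y)$ be its minimum over configurations whose components are each within $\rho$ of those of $\boldsymbol y$.*

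*Then, for all large $T$ and all $\sigma$ small enough depending on $T$, there is a force $F$ in the variable $u=(y,y')\in\mathbb R^m\times\mathbb R^{m'}$ such that:*

*(i) wherever the $y$-component of $F$ is nonzero, it equals $c\,b^a(t)$ for some $c\in[0,1]$ and some $a,t$ with $|y-Y^a(t)|\le2\rho$;*

*(ii) $\displaystyle\mathbb E_F\Psi(\boldsymbol y)\ge\frac{1-3\varepsilon}T\int_0^T\Psi_\rho(\boldsymbol Y(t))\,\mathrm dt$.*

*Proof.* We first construct a time-periodic force. In each period, the agents draw identifiers, learn their positions up to an automorphism of $G$, and follow the plan. Put $Q_t=e^{-t(\mu I+\mathscr L)}$. This matrix has positive entries for $t>0$, and its row sums are $e^{-\mu t}$.

*Step 1: identifiers.* Give each agent a scalar coordinate $\xi$ on which no force acts. In stationarity, $p_0=\xi/\sigma$ is a nondegenerate Gaussian process whose law does not depend on $\sigma$. Choose disjoint compact intervals $I_1,\dots,I_M$ such that, with probability greater than $1-\varepsilon$, the values $p_0^1,\dots,p_0^N$ at a fixed time lie in the interiors of distinct intervals. Write $p_0^i\in I_{\ell(i)}$. The number $M$ depends only on $G,\mu,\varepsilon$. Choose a smooth, compactly supported $H_1$ equal to $e_l$ on $I_l$.

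*Step 2: decoding positions.* Fix $h>0$ so small that the diagonal entry of $Q=Q_h$ is strictly largest in every row. For an injective map $\ell$, define

$$
\bar p_1^{\,i}=\sum_jQ_{ij}e_{\ell(j)},\qquad\bar p_2^{\,i}=\sum_{j,k}Q_{ij}Q_{jk}\,e_{\ell(j)}\otimes e_{\ell(k)}.
$$

These take finitely many values. The largest entry of $\bar p_1^{\,i}$ identifies $\ell(i)$. So there is a smooth, compactly supported $H_2$ equal to the constant $e_{\ell(i)}\otimes\bar p_1^{\,i}$ near each $\bar p_1^{\,i}$.

The row sums of $\bar p_2^{\,i}$ determine $\bar p_1^{\,i}$, and hence $\ell(i)$. Rescaling its nonzero rows then determines the matrix

$$
Q^\ell=\sum_{j,k}Q_{jk}\,e_{\ell(j)}\otimes e_{\ell(k)}.
$$

For each matrix of this form, fix one injection $\ell^\circ$ that produces it. The permutation $\pi=(\ell^\circ)^{-1}\circ\ell$ preserves $Q$. It therefore preserves $\mathscr L=-h^{-1}\log Q-\mu I$, and is an automorphism of $G$. Moreover, $\pi(i)$ is a function of $\bar p_2^{\,i}$ alone. Choose a smooth, compactly supported $H_3$ equal to $e_{\pi(i)}$ near each $\bar p_2^{\,i}$.

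*Step 3: a periodic force.* Add coordinates $p_1\in\mathbb R^M$, $p_2\in\mathbb R^{M\times M}$ and $p_3\in\mathbb R^N$, and put $U^a(t)=(e_a,Y^a(t))$. For $0<\delta<h$, choose:

- a smooth probability density $\omega$ supported in $(-\delta,0)$;
- a cutoff $g$ supported in $(0,T+1)$ and equal to $1$ on $[\delta,T]$;
- a cutoff $\chi$ equal to $1$ on the ball of radius $\rho$ and supported in the ball of radius $2\rho$.

For $j=1,2,3$, apply to $p_j$ the pulse $\omega(t+(3-j)h)H_j(p_{j-1})$. Apply to $(p_3,y)$ the force

$$
g(t)\sum_a\chi\big((p_3,y)-U^a(t)\big)\big[\dot U^a+\mu U^a+(\mathscr L\boldsymbol U)^a\big](t).\tag{8}
$$

At most one summand is nonzero, so (i) holds. Repeat these forces with period $\tau=T+T_0$.

Consider a solution on the whole time axis of the form

$$
\boldsymbol u_t=\int_{-\infty}^tQ_{t-s}\boldsymbol F_s\,\mathrm ds+\sigma\boldsymbol O_t,\qquad\boldsymbol O_t=\int_{-\infty}^tQ_{t-s}\,\mathrm d\boldsymbol B_s,\tag{9}
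$$

where $\boldsymbol F_s$ lists the forces acting at time $s$. The pulses have bounded integrals, and (8) is bounded. Earlier periods therefore contribute at most $Ce^{-\mu T_0}$ at times $t\ge-3h$, with $C$ independent of $T,T_0,\delta,\sigma$. Fix $T_0$ so that this is much smaller than $\rho$ and than the neighborhoods in Step 2. Then take any $T$ with $T/\tau\ge1-\varepsilon$.

For small $\delta$ and $\sigma$, the following holds with probability at least $1-\varepsilon$. The identifiers are distinct and constant during the first pulse, and $\sigma\boldsymbol O_t$ is as small as we wish throughout $[-3h,T]$.

On this event, apply (9) to the three pulses in turn. During the second pulse, $p_1^i$ lies in the chosen neighborhood of $\bar p_1^{\,i}$. During the third, $p_2^i$ lies in that of $\bar p_2^{\,i}$. Consequently, the errors $r^i=(p_3^i,y^i)-U^{\pi(i)}$ satisfy $|r^i_0|\le\rho/2$.

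As long as all $|r^i|\le\rho$, agent $i$ receives the summand $a=\pi(i)$ of (8), with $\chi=1$. Since $\pi$ preserves $\mathscr L$, up to the exit time and for $t\le T$ we have

$$
\boldsymbol r_t=Q_t\boldsymbol r_0+O(\delta)+\sigma(\boldsymbol O_t-Q_t\boldsymbol O_0).
$$

The matrix $Q_t$ contracts $\max_i|r^i|$, so no exit occurs. Thus, with probability at least $1-\varepsilon$,

$$
\Psi(\boldsymbol y_t)\ge\Psi_\rho(\boldsymbol Y(t))\quad\text{for all }t\in[0,T].\tag{10}
$$

*Step 4: a clock.* Let $\Omega$ be the angular frequency corresponding to the period $\tau$. Add a coordinate $c\in\mathbb C$ with force $(\mu-\nu+\mathrm i\Omega)c$, where $0<\nu<\mu$. Then $\zeta=\sqrt\nu\,c/\sigma$ obeys

$$
\mathrm d\boldsymbol\zeta=(\mathrm i\Omega-\nu-\mathscr L)\boldsymbol\zeta\,\mathrm dt+\sqrt\nu\,\mathrm d\boldsymbol B.
$$

Its stationary covariance in each real coordinate is $\frac\nu2(\nu I+\mathscr L)^{-1}$. As $\nu\to0$, the stationary law converges to that of $(\zeta,\dots,\zeta)$, where $\zeta$ is a nondegenerate, rotation-invariant Gaussian variable.

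Choose a cutoff $\chi_0$ on $(0,\infty)$ such that $\chi_0(|\zeta|)=1$ with probability at least $1-\varepsilon$. Let agent $i$ use the force of Step 3 at time $\arg(\zeta^i)/\Omega$, multiplied by $\chi_0(|\zeta^i|)$. The system is now autonomous, with Lipschitz coefficients.

With the clock expressed through $\zeta$, the invariant laws are tight as $\nu\to0$, because all other coordinates have bounded forces. By (F3), every limit is invariant for the system with $\nu=0$.

Consider the stationary version of such a limit on the whole time axis. The clocks agree and rotate deterministically, with uniform phase. They are determined by the arbitrarily remote past, so they are independent of the Brownian increments. The other coordinates satisfy (9) by stationarity. Conditioning on the clock and using (10) gives

$$
\mathbb E\Psi(\boldsymbol y)\ge\frac{(1-\varepsilon)^3}T\int_0^T\Psi_\rho(\boldsymbol Y(t))\,\mathrm dt.
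$$

Now $(1-\varepsilon)^3>1-3\varepsilon$, and $\mathbb E\Psi$ is lower semicontinuous under weak convergence. So (ii) holds for a small $\nu>0$, strictly unless its right side is zero.

Finally, multiply the total force by cutoffs increasing to $1$. The bound in (F2) is uniform, so the invariant laws converge, and (i) and (ii) persist. We have used $m'=3+M+M^2+N$ extra coordinates. □

Together, the two lemmas reduce lower bounds to a deterministic problem.

**Proposition 3.** *Let $\psi_0$ be continuous and $1$-strongly convex for an $E$-norm on a polytope $W_0\subset\mathbb R^m$, possibly with empty interior. Let $\boldsymbol Y$ be a plan with $Y^1(0)=\dots=Y^N(0)$, and put $x^a(t)=\nabla\psi_0^*(Y^a(t))$. If $P>0$ and*

$$
\big\langle\dot Y^a+(\mathscr L\boldsymbol Y)^a,\;x^a-w\big\rangle\le P\quad\text{for all }a,\ t\text{ and }w\in W_0,\tag{11}
$$

*then*

$$
\Gamma(G,E)\ge\frac1{2P}\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{dis}(\boldsymbol x(t))\,\mathrm dt.
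$$

*Proof.* Subtracting a linear function from $\psi_0$, we may assume $\boldsymbol Y(0)=0$. Fix a small $\varepsilon>0$. Mollify $\psi_0^*$ and add a small multiple of $\sum_k\log\cosh y_k$. This gives a regular $\phi_0$ whose Hessian form is at most $(1+\varepsilon)\|\cdot\|_*^2$. Its gradient and polytope are as close as we wish to $\nabla\psi_0^*$ and $W_0$.

Let $\Psi(\boldsymbol y)=\operatorname{dis}(\nabla\phi_0(y^1),\dots,\nabla\phi_0(y^N))$. Since $\boldsymbol Y$ and $\dot{\boldsymbol Y}$ are bounded, we can choose $\phi_0,\mu,\rho$ so that

$$
\Psi_\rho(\boldsymbol Y(t))\ge\operatorname{dis}(\boldsymbol x(t))-\varepsilon,\qquad\langle b^a(t),\nabla\phi_0(y)-w\rangle\le P+\varepsilon
$$

whenever $|y-Y^a(t)|\le2\rho$ and $w$ lies in the polytope of $\phi_0$. Apply Lemma 2, with $\sigma$ so small that $\sigma^2\|\Delta\phi_0\|_\infty\le\varepsilon$.

Put $\phi(y,y')=\phi_0(y)+\varepsilon'\sum_k\log\cosh y'_k$. For small $\varepsilon'\le1$, the force $F$ has cost at most $P+2\varepsilon$, and $\sigma^2\|\Delta\phi\|_\infty\le2\varepsilon$. Apply Lemma 1, giving all new coordinates the Euclidean norm. The resulting instances have an $E$-norm and satisfy

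$$
\alpha\ge(1+\varepsilon)^{-2},\qquad\sigma^2\|\Delta\psi^*\|_\infty\le2P+7\varepsilon.
$$

By Lemma 1(iii), their stationary disagreement is eventually at least $\mathbb E_F\Psi-\varepsilon$. Use (F2) and Lemma 2(ii), and let $T\to\infty$ and $\varepsilon\to0$. □

It remains to find an efficient plan. Say that $k$ *covers* $a$ if $a$ and all its neighbors are within distance $1$ of $k$. Every vertex covers itself.

**Lemma 3.** *Let $x^1,\dots,x^N$ be linearly independent vectors in a space with an $E$-norm. For each $a$, let $|\cdot|_a$ be a Hilbert norm on $\operatorname{span}_k\{x^k-x^a\}$ that strictly exceeds $\|\cdot\|$ on nonzero vectors. Put*

$$
D_{ak}=\tfrac12|x^k-x^a|_a^2,\qquad C_{ak}=\sum_{j\sim a}(D_{jk}-D_{ak}),
$$

$$
P_0=\max_aC_{aa}+\max_{k\text{ covers }a}(-C_{ak})_+ .
$$

*Then $\Gamma(G,E)\ge\operatorname{dis}(\boldsymbol x)/(2P_0)$.*

*Remark 3.* On a simplex, condition (11) permits an unused dual coordinate to be raised at any speed. Unused coordinates can only be lowered slowly, but any number of them can be lowered at once. The plan below prepares many copies of the configuration in parallel and uses them one after another. ◇

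*Proof. Step 1: the potential.* On the simplex $\{\sum_k\xi_kx^k:\xi\ge0,\ \sum_k\xi_k\le1\}$, define

$$
\psi_1=\frac R2\Big(\sum_k\xi_k\Big)^2+\max_a\Big[\frac12\Big|\sum_k\xi_k(x^k-x^a)\Big|_a^2-\sum_k\xi_kD_{ak}\Big].
$$

We have $\sum_k\xi_kx^k=(\sum_k\xi_k)x^a+\sum_k\xi_k(x^k-x^a)$. By strict domination, each of the $N$ quadratics defining $\psi_1$ is $1$-strongly convex once $R$ is large. So is their maximum.

Every bracket is nonpositive by convexity, and the $a$th vanishes at $sx^a$. Hence

$$
\psi_1(sx^a)=\frac{Rs^2}2,\qquad\psi_1\ge\frac R2\Big(\sum_k\xi_k\Big)^2-\sum_k\xi_kD_{ak}.
$$

It follows that, for $s\in[0,1]$, we have $\nabla\psi_1^*(y)=sx^a$ whenever

$$
\langle y,x^k\rangle\le Rs-D_{ak}\ \text{ for all }k,\quad\text{with equality at }k=a\text{ if }s>0.\tag{12}
$$

*Step 2: one excursion.* Fix $\varepsilon>0$ and put $M=d\max_{a,k}D_{ak}$, so that $|C_{ak}|\le M$. For large $T$, and then large $T'$, choose four smooth nonnegative functions on $\mathbb R$, in this order:

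- a cutoff $s$ supported in $(0,T)$, with $R|\dot s|\le\varepsilon$ and $\int s^2\ge(1-\varepsilon)T$;
- a cutoff $c$ supported in $[-T',T']$ and equal to $1$ on $[-1,T+2M/\varepsilon]$, with $M|\dot c|\le\varepsilon$;
- a compactly supported $g$ with $g\ge M$ on $[-T',T']$, and $\dot g+(d+1)g\le0$ outside $[-T'-1,-T']$;
- a function $\beta$ equal to $0$ on $[0,T]$ and to $M$ outside a compact set, with $\beta\ge M$ wherever $c<1$, and

$$
\dot\beta+\big(\dot g+(d+1)g\big)_+\le\varepsilon.\tag{13}
$$

For $g$, multiply $Me^{(d+1)(T'-t)}$ by a cutoff that rises on $[-T'-1,-T']$ and falls on $[T',T'+1]$. For $\beta$, climb slowly from $M$ to a large height, and drop steeply across $[-T'-1,-T']$ while staying above $M$. Then fall to $0$ on $[-1,0]$ and climb back to $M$ on $[T,T+2M/\varepsilon]$.

Using a fixed dual basis, define $Y^a(t)$ by

$$
\langle Y^a,x^k\rangle=Rs-\beta-cD_{ak}-g\,\mathbf 1\{\operatorname{dist}(a,k)\ge2\}.
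$$

Condition (12) holds at all times, so $\nabla\psi_1^*(Y^a)=sx^a$.

Write $F_{ak}=\langle\dot Y^a+(\mathscr L\boldsymbol Y)^a,x^k\rangle$. The term $-cD_{ak}$ contributes $cC_{ak}$ through the Laplacian, and $c|C_{ak}|\le g$. There are three cases.

1. If $\operatorname{dist}(a,k)\ge2$, then (13) gives $F_{ak}\ge-2\varepsilon-\dot\beta-\dot g-(d+1)g\ge-3\varepsilon$.
2. If $\operatorname{dist}(a,k)\le1$ and $k$ does not cover $a$, some neighbor of $a$ is at distance $2$ from $k$. It contributes $+g$, so $F_{ak}\ge-3\varepsilon+cC_{ak}+g\ge-3\varepsilon$.
3. If $k$ covers $a$, then $F_{ak}\ge-3\varepsilon+cC_{ak}$.

In addition, $F_{aa}\le C_{aa}+\varepsilon$ whenever $s>0$.

*Step 3: many copies.* Choose an integer $J$ such that the excursion is at rest outside $[-JT,JT]$. Take the $\ell_2$-sum of $2J$ copies of the space. Let $W_0$ be the convex hull of the $2J$ simplices, and let $\psi_0$ be the sum of the copies of $\psi_1$.

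Copy $j\in\{0,\dots,2J-1\}$ performs the excursions shifted by $(J+j+2Jl)T$, for $l=0,1,\dots$, and otherwise rests. This defines a plan whose components agree at time $0$.

At any time, at most one copy has $s>0$. The blockwise maximizer therefore lies in $W_0$ and equals $\nabla\psi_0^*(Y^a)$. The shifted windows $[0,T]$ tile $[JT,\infty)$, so the average disagreement is at least $(1-\varepsilon)\operatorname{dis}(\boldsymbol x)$.

Every vertex of $W_0$ is either $0$ or a single $x^k$ in a single copy. The estimates on $F_{ak}$ thus give (11) with $P=P_0+4\varepsilon$. Apply Proposition 3 and let $\varepsilon\to0$. □

## V. Worst-case disagreement: transitive graphs and expanders

**Theorem 1.** *Let $G$ be connected with maximum degree $d$, and let $E$ be a finite-dimensional normed space.*

*(a) For every nonconstant configuration $\boldsymbol p$ in a space with an $E$-norm,*

$$
\Gamma(G,E)\ge\frac{\operatorname{dis}(\boldsymbol p)}{(d+1)\max_a\sum_{j\sim a}\|p^j-p^a\|^2}.
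$$

*(b) If $G$ is vertex-transitive, then*

$$
\frac{\gamma(G,E)}{d+1}\le\Gamma(G,E)\le\gamma(G,E).
$$

*(c) If $G$ is vertex-transitive and not complete, then $\Gamma(G,\mathbb R)=1/\underline\lambda$.*

*The lower bounds are approached by composite objectives, at any prescribed $\sigma$ and from every initial condition.*

*Proof.* The last sentence follows from the constructions, Remark 1 and (F2). In each part we apply Lemma 3 to the linearly independent vectors $x^a=(p^a,\varepsilon e_a)$ and let $\varepsilon\to0$.

(a) Put $S=\varepsilon+\max_a\sum_{j\sim a}\|x^j-x^a\|^2$. Let $|\cdot|_a$ make the vectors $x^k-x^a$, $k\ne a$, orthogonal. Give them squared length $2D_{ak}=S$ when $k\sim a$. Choose the remaining lengths so large that

$$
\sum_{k\ne a}\frac{\|x^k-x^a\|^2}{2D_{ak}}<1.
$$

The triangle and Cauchy–Schwarz inequalities give strict domination. We have $C_{aa}\le dS/2$. If $k\ne a$ covers $a$, only the term $j=k$ contributes to $C_{ak}$, so $C_{ak}=-S/2$. Hence $2P_0\le(d+1)S$.

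(b) The upper bound is Proposition 1. Let $\boldsymbol q$ be a nonconstant extremizer of (3), and put $p^a=(q^{\pi(a)})_{\pi\in\operatorname{Aut}G}$ in an $\ell_2$-sum of copies of $E$. This configuration is also extremal. By transitivity, $\sum_{j\sim a}\|p^j-p^a\|^2$ does not depend on $a$, so it equals $\operatorname{dis}(\boldsymbol p)/\gamma(G,E)$. Apply (a).

(c) Let $p^a$ be the projection of $e_a$ onto the $\underline\lambda$-eigenspace of $\mathscr L$, and take $|\cdot|_a=(1+\varepsilon)|\cdot|$. By transitivity,

$$
2C_{aa}\to\sum_{j\sim a}|p^j-p^a|^2=\underline\lambda\operatorname{dis}(\boldsymbol p).
$$

Suppose $k\ne a$ covers $a$. Since $G$ is regular, these two vertices have the same closed neighborhood, so $e_a-e_k$ is an eigenvector with eigenvalue $d+1$. On the other hand, $\underline\lambda\le d$, as the Rayleigh quotient of $e_i-e_j$ for nonadjacent $i,j$ shows. Thus $p^a=p^k$, and $C_{ak}$ has the same positive limit as $C_{aa}$.

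Therefore $2P_0\to\underline\lambda\operatorname{dis}(\boldsymbol p)$, and Lemma 3 matches Proposition 1. □

*Remark 4.* On the three-dimensional torus, (c) gives $\Gamma(G,\mathbb R)\sim N^{2/3}/(4\pi^2)$. By Proposition 2, the corresponding OU constant is less than $1$. ◇

**Corollary 1.** *Fix $d$ and $\lambda_0>0$, and let $G$ have maximum degree at most $d$. The implied constants below depend only on $d$ and $\lambda_0$.*

*(a) If $G$ is vertex-transitive, then $\sup_E\Gamma(G,E)\asymp(\operatorname{diam}G)^2$.*

*(b) If $\underline\lambda\ge\lambda_0$, then $\sup_E\Gamma(G,E)\asymp\log^2N$, and for $2\le p<\infty$,*

$$
\sup_k\Gamma(G,\ell_p^k)\asymp\min\{p,\log N\}^2 .
$$

*Proof.* The map $a\mapsto\operatorname{dist}(a,\cdot)$ embeds $G$ isometrically in $\ell_\infty^N$. Theorem 1(a) then gives

$$
\Gamma(G,\ell_\infty^N)\ge\frac1{d(d+1)N^2}\sum_{i,j}\operatorname{dist}(i,j)^2.\tag{14}
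$$

(a) All vertices have the same mean distance to a uniformly random vertex. By the triangle inequality, that mean is at least half the diameter. So (14) gives the lower bound.

For the upper bound, we use the standard averaging of geodesics (cf. [21]). Every orbit of ordered edges has at least $N$ elements. For a uniformly random automorphism $\pi$ and an edge $k\sim l$, this gives

$$
\mathbb E\|x^{\pi(k)}-x^{\pi(l)}\|^2\le\frac1N\sum_i\sum_{j\sim i}\|x^i-x^j\|^2.
$$

Minkowski's inequality along geodesics yields $\gamma(G,E)\le(\operatorname{diam}G)^2$.

(b) Bounded degree makes the right side of (14) at least of order $\log^2N$. Every $N$-point metric embeds in Hilbert space with distortion $O(\log N)$ [19], so $\gamma(G,E)=O(\log^2N/\underline\lambda)$.

For $\ell_p$, we also have $\gamma(G,\ell_p^k)=O(p^2/\underline\lambda)$, by [9, Thm. 1.5] applied to $I-\mathscr L/d$. Conversely, every $N$-point metric embeds in some $\ell_p^k$ with distortion $O(1+p^{-1}\log N)$ [20]. Apply Theorem 1(a) to such an embedding of $G$. □

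We finish with the dual fluctuations. When $f-\psi$ is affine, [1, Thm. 2] bounds their steady-state size in terms of $\sigma$, $\underline\lambda$, the dimension and the norm. This does not extend to convex $f-\psi$.

**Theorem 2.** *For every connected $G$ there is a dimension $n$ with the following property. For every norm on $\mathbb R^n$, every $\sigma>0$ and every $C$, there is an instance with composite objective $f=\psi+f_0$, $\alpha\ge1$ and $\|\Delta\psi^*\|_\infty\le1$ whose stationary law satisfies*

$$
\frac1N\sum_i\mathbb E\|\widetilde Z^i\|_*^2\ge C.
$$

*Proof.* Apply Lemma 2 with $m=1$, $\mu=1$ and $\varepsilon=1/6$. Take $Y^1(t)=\tanh t$ and $Y^a=0$ for $a\ne1$, and let $\Psi$ be the empirical variance. For small fixed $\rho$ and large fixed $T$, we get $\mathbb E_F\Psi\ge c>0$ at every sufficiently small noise level $\sigma'$. Neither $c$ nor $m'$ depends on $\sigma'$.

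Apply the last assertion of Lemma 1 with $\phi(u)=\sum_k\log\cosh u_k$. This gives instances in the fixed dimension $n=3(1+m')$ with $N^{-1}\sum_i\mathbb E|\widetilde Z^i|^2\ge c/2$.

The first scaling in Remark 1 changes the noise level to $\sigma$ and multiplies this quantity by $(\sigma/\sigma')^2$. The second makes $\alpha\ge1$ and $\|\Delta\psi^*\|_\infty\le1$ without changing $Z$. Let $\sigma'\to0$ and use the equivalence of norms on $\mathbb R^n$. □

## VI. Conclusion

On vertex-transitive networks of bounded degree, the worst-case primal disagreement of stochastic MD is determined up to a constant by a nonlinear spectral gap. For the Euclidean norm it is determined exactly, on non-complete vertex-transitive graphs of any degree. Better guarantees on these networks therefore need more information, such as a bound on the dimension or the gradients, or a specific potential.

Our lower bounds do not address a prescribed potential such as the entropy. It also remains open to determine $\Gamma(G,E)$ on general graphs, and to decide how much of the factor $d+1$ is necessary.
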